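# Minimax Estimation of Spillover Effects in Randomized Experiments with Common Group Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Vazquez-Bare (2017) obtains a uniform convergence rate for nonparametric estimators of spillover effects in large groups, assuming that potential outcomes are independent within groups. I determine how much of this rate survives when group members share an additive random shock. All groups have $N$ units, divided in the same way into a fixed number $J$ of strata, and mean outcomes depend only on own treatment and the number of treated peers in each stratum. I prove a lower bound for all estimators and all non-sequential assignment mechanisms, and attain it up to a constant when the number of groups exceeds the number of parameters by a logarithmic factor.

Without shocks, the original rate under its best mechanism is minimax. With shocks of fixed variance and strata of comparable sizes, the squared minimax rate is multiplied by a factor of order $N/\log N$ for $J=1$, $\sqrt N$ for $J=2$, $\log N$ for $J=3$, and $1$ for $J\ge4$. The last threshold is the one between recurrence and transience of a random walk in dimension $J-1$. In the same setting, cell means are polynomially suboptimal whenever $J\geq2$. For exchangeable peers and a constant average direct effect, I also find the exact asymptotic minimax constant for the largest mean squared error.

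## 1 Introduction

Units that interact with each other usually share an environment too. Classmates have the same teacher, and villagers face the same weather. Random assignment keeps these common shocks from biasing estimates of spillover effects. It does not keep them from reducing precision, because spillover effects are measured by comparing different groups.

Vazquez-Bare (2017, Theorem 4) studies the vector of all average potential outcomes when there are $G$ groups whose size $N$ grows with the sample. Under moment and cell-size conditions, he bounds the largest error of the cell means at the rate

$$\sqrt{\frac{\log|\mathcal A|}{GN\underline\pi}},\tag{1}$$

where $\mathcal A$ is the set of effective assignments and $\underline\pi$ is the smallest of their probabilities. The factor $N$ comes from his Assumption 2(iii), which makes potential outcomes independent within groups. He notes that this assumption can be dropped when group size is fixed. This paper asks what happens when groups are large and their members share an additive shock. It makes three contributions for the exchangeable and stratified exchangeable treatment rules of his Examples 2 and 3.

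The first is a lower bound. Theorem 1 covers every estimator, every non-sequential assignment mechanism and strata of any sizes. It has two terms. One equals (1) under the best mechanism, so that rate cannot be improved even under independence. The other is the cost of the shocks, and is given by the Green function of a random walk.

The second is a mechanism and an estimator that attain this bound once $G$ is at least a constant multiple of $|\mathcal A|\log N$ (Theorem 2). One might expect a common shock to reduce each group to a single observation. This does happen to cell means, but other estimators can do much better. For a fixed positive shock variance, rate (1) remains attainable *if and only if at least four strata each contain a non-vanishing share of the group* (Corollary 1). This requires the shock to be common to treated and untreated units, and the strata to share a response function. Proposition 1 shows that the gain disappears without either restriction.

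The third is an exact solution for exchangeable peers when the average direct effect does not depend on the number of treated peers. With Gaussian errors, unit idiosyncratic variance, fixed shock variance $\rho\in(0,1]$ and $G/N\to\infty$, the minimax value of the largest mean squared error is asymptotic to $\frac\pi2\sqrt{\rho N}/G$ (Theorem 4). It is attained by an approximately arcsine distribution of the number of treated units. The corresponding error of cell means is at least $\rho N/G$.

This paper is related to work on the design of partial population experiments. Baird et al. (2018) and Cruces, Tortarolo and Vazquez-Bare (2025) allow for within-group correlation and optimize the design for given estimators. Borusyak, Hull and Munro (2026) choose the design and a recentered estimator jointly under a linear exposure model. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) obtain minimax bounds over all designs and estimators, for scalar estimands and fixed potential outcomes restricted only in magnitude. Here the target is the whole vector of effects, and the rates depend on the distinction between common and idiosyncratic errors.

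The arguments draw on an older literature on block designs. Combining comparisons within and between blocks goes back to Yates (1940), and Tjur (1991) identifies variances in block designs with electrical resistances; see also Jochmans and Weidner (2019). Barooah and Hespanha (2009) show that linear estimation from relative measurements behaves differently in one, two and three dimensions, in line with Pólya's (1921) recurrence theorem. In linear-in-means models, Lee (2007) exploits the fact that a unit is excluded from its own peer group. What I add is that this exclusion generates a lattice in the nonparametric problem, and that the Green function of the lattice gives the minimax rate even when the design can be chosen freely.

Section 2 introduces the model. Section 3 gives the lower bounds, Section 4 covers estimation and inference, and Section 5 discusses limitations. All proofs are in the appendices.

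## 2 Setup

Consider a classroom experiment in which outcomes depend on own treatment and on the numbers of treated male and female classmates. In a classroom with 5 treated boys and 7 treated girls, a treated boy has $(4,7)$ treated peers. So does a treated girl in a classroom with 4 treated boys and 8 treated girls. The two students have the same average potential outcome, so comparing such students measures the difference between the two classroom shocks.

The treated boys in the second classroom can in turn be compared with the treated girls in a classroom with counts $(3,9)$, and so on. Along this chain, the first shock can be compared with an average of many shocks, which is close to zero. A longer chain averages more shocks but accumulates more idiosyncratic noise. With more strata, there are many chains between two classrooms, and this noise averages out as well.

### 2.1 Notation and parameters of interest

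There are $G$ groups of $N\ge2$ units. Each group is divided into $J$ observed strata of sizes $b_1\ge\dots\ge b_J\ge1$, and unit $i$ belongs to stratum $j(i)$. The number $J$ is fixed. Unless stated otherwise, $c,C,C_0,N_0$ denote positive constants that depend only on $J$. Let

$$b=(b_1,\dots,b_J),\qquad Q=\prod_{j=1}^J\{0,\dots,b_j\},\qquad K=|Q|,\qquad |t|=\sum_jt_j.$$

Then $N+1\le K\le(N+1)^J$.

Let $D_{ig}\in\{0,1\}$ be the treatment of unit $i$ in group $g$. The *type* $T_g\in Q$ of a group lists the number of treated units in each stratum. The treated peers of unit $i$ are counted by $S_{ig}=T_g-D_{ig}e_{j(i)}$, where $e_j$ is the $j$-th unit vector. The effective assignment, or *cell*, is $A_{ig}=(D_{ig},S_{ig})$. It takes values in $\mathcal A=\{0,1\}\times(Q\setminus\{b\})$.

An *assignment mechanism* is any joint distribution of the $GN$ treatments, chosen before outcomes are observed. It may be dependent across groups.

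**Assumption 1 (Common shocks).** *For every $a\in\mathcal A$,*

$$Y_{ig}(a)=\mu(a)+u_g+\varepsilon_{ig}(a).$$

*The shocks $u_g$ and the vectors $(\varepsilon_{ig}(a))_a$ have mean zero, are mutually independent, and are independent of the treatments. For a known $\rho\in[0,1]$, $\mathbb V[u_g]\le\rho$ and $\mathbb V[\varepsilon_{ig}(a)]\le1$.*

The observed outcome is $Y_{ig}=Y_{ig}(A_{ig})$. The parameters of interest are the means $\mu(a)$ and the spillover effects $\theta_d(s)=\mu(d,s)-\mu(d,0)$.

The *Gaussian model* is the case $u_g\sim\mathcal N(0,\rho)$ and $\varepsilon_{ig}(a)=\varepsilon_{ig}\sim\mathcal N(0,1)$. For bounded $\mu$, it meets all the conditions that Vazquez-Bare (2017) places on potential outcomes, except independence within groups when $\rho>0$. In particular, $\mu$ is common to all units, as in his Assumption 1(c).

I consider two specifications.

**Example 1 (Saturated specification).** The function $\mu$ is unrestricted. For this case, set

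$$\mathcal J=\{2,\dots,J\},\qquad\Lambda=\sum_{x\in Q\setminus\{0\}}\frac1{|x|}.\qquad\square$$

**Example 2 (Additive specification).** For an unknown $\tau$, $\mu(1,s)=\mu(0,s)+\tau$, and $\mu(0,\cdot)$ is unrestricted. This keeps the separability of a linear-in-means regression and drops its linearity. For this case, set

$$\mathcal J=\{1,\dots,J\},\qquad\Lambda=K/N.\qquad\square$$

In both cases, let $q=|\mathcal J|$. For $\kappa\in[1,\infty)^q$, define

$$\Gamma(\kappa)=\int_{[0,1]^q}\frac{\rho\,d\omega}{1+\rho\sum_j\kappa_j\omega_j^2}.$$

Write $\Gamma=\Gamma((b_j)_{j\in\mathcal J})$, with $\Gamma=\rho$ if $q=0$. The rates below are expressed through

$$V=\frac{\Lambda+K\Gamma}{G}.\tag{2}$$

## 3 Lower bounds

The first result applies even if only the spillover effects on untreated units are of interest.

**Theorem 1 (Lower bound).** *Consider the Gaussian model under either specification, with $N\ge N_0$, $G\ge1$ and $\rho\in[0,1]$. For every assignment mechanism and every estimator $\hat\theta_0$, there is a $\mu$ in the specification, with $\max_a|\mu(a)|\le1$, such that*

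$$\mathbb P\Big[\max_s|\hat\theta_0(s)-\theta_0(s)|\ge c\min\big\{1,\sqrt{V\log N}\big\}\Big]\ge\frac12.$$

The same bound, with $c$ halved, follows for estimators of $\mu$. The term $K\Gamma$ comes from perturbing $\mu$ by a bump that changes slowly across the cells that appear together in a group. Such a bump is hard to distinguish from the shocks, and no mechanism can gather much information on most of its possible locations.

**Remark 1 (Independent outcomes).** Let $\underline\pi$ be the smallest cell probability of a randomly chosen unit. In the saturated specification, the largest attainable $\underline\pi$ lies between $1/((J+1)N\Lambda)$ and $1/(N\Lambda)$, as verified in Appendix B. Hence (1), under its best mechanism, has order $\sqrt{\Lambda\log N/G}$. Theorem 1 with $\rho=0$ shows that this order cannot be improved. For exchangeable peers it equals $(\log N)/\sqrt G$. $\square$

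The next result describes cases in which a group is worth only a bounded number of observations.

**Proposition 1 (Cell means and richer models).** *Consider the saturated specification with $\rho\in(0,1]$ and $N\ge N_0$.*

*(a) In the Gaussian model, conditional on any assignment that leaves no cell empty, the largest error of the cell means is at least $c\sqrt{\rho K\log N/G}$ with probability at least $1/2$.*

*(b) Theorem 1 holds with $\rho K/G$ in place of $V$ after either of the following changes to the Gaussian model: (i) treated and untreated units receive separate, independent $\mathcal N(0,\rho)$ group shocks; (ii) each stratum has its own unrestricted mean function, and the target is the vector of spillover effects on untreated units in stratum 1.*

## 4 Estimation and inference

The proposed mechanism draws group types independently from a distribution $p$, and then chooses the treated units at random within strata. The distribution is $p=(p_1+p_2)/2$, with components defined as follows.

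The first component is used to recover the shocks. Let

$$\delta_j(t)=1+\min\{t_j,b_j-t_j\},\qquad w(t)=\prod_{j=1}^J\sqrt{\frac{b_j}{\delta_j(t)}},\qquad p_1(t)\propto w(t).$$

Note that $1\le\delta_j(t)\le b_j$, so $w(t)\ge1$.

The second component fills the cells. Let $n(a)$ be the largest number of units that one group can place in cell $a$, and fix a type $t(a)$ that attains it. Thus

$$n(0,s)=N-|s|,\qquad n(1,s)=\max\{s_j+1:s_j<b_j\}.$$

In the saturated specification, let $\mathcal A^*=\mathcal A$. In the additive specification, let $\mathcal A^*$ contain, for each $s$, one cell $(d,s)$ that maximizes $n(d,s)$, together with both cells at $s^\circ=\lfloor b_1/2\rfloor e_1$. Set

$$p_2(t)\propto\sum_{a\in\mathcal A^*:\,t(a)=t}\frac1{n(a)}.$$

Let $\hat\mu$ be the generalized least squares (GLS) estimator for the chosen specification, with working covariance matrix $\Omega=I_N+\rho\mathbf 1\mathbf 1'$ in each group.

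To obtain a uniform bound from second moments alone, I use the median-of-means device (see Lugosi and Mendelson, 2019). Divide the groups of each type as evenly as possible among $L=\lceil8\log(4KN)\rceil$ folds, without using the outcomes. Compute GLS in each fold, and let $\tilde\mu(a)$ be a median of the $L$ estimates of $\mu(a)$. An estimator is set to zero if its design matrix is singular.

**Theorem 2 (Upper bound).** *Suppose that Assumption 1 holds, $\mu$ belongs to the chosen specification, types are drawn independently from $p$, and $G\ge C_0K\log N$. Then*

$$\mathbb P\Big[\max_{a\in\mathcal A}|\tilde\mu(a)-\mu(a)|>C\sqrt{V\log N}\Big]\le\frac1N.$$

Since $\Lambda+K\Gamma\le2K$, the quantity $V\log N$ is bounded in this range. Theorems 1 and 2 therefore show that the minimax rate is $\sqrt{V\log N}$, uniformly over the strata sizes and over $\rho\in[0,1]$. The requirement on $G$ is implied by the condition $\log|\mathcal A|/(G\underline\pi)\to0$ in Vazquez-Bare (2017), because $\underline\pi\le1/|\mathcal A|$.

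The full-sample estimator also admits a normal approximation.

**Theorem 3 (Normal approximation).** *In addition to the conditions of Theorem 2, suppose that $\rho>0$. Suppose also that all the variables $u_g/\sqrt\rho$ and $\varepsilon_{ig}(a)$ have variance at least $\underline\sigma^2>0$ and third absolute moment at most $\xi$. With probability at least $1-1/N$, the assignments $\mathbf A$ satisfy $\max_a\mathbb V[\hat\mu(a)|\mathbf A]\le CV$ and*

$$\max_a\sup_x\left|\mathbb P\left[\frac{\hat\mu(a)-\mu(a)}{\sqrt{\mathbb V[\hat\mu(a)|\mathbf A]}}\le x\,\middle|\,\mathbf A\right]-\Phi(x)\right|\le\frac{C\xi}{\underline\sigma^3}\sqrt{\frac V\rho}.$$

### 4.1 The cost of common shocks

By (2), the shocks multiply the squared minimax rate by $R=1+K\Gamma/\Lambda$.

**Corollary 1 (Cost of common shocks).** *Fix $\rho\in(0,1]$ and let $N\to\infty$.*

*(a) If all strata have sizes of order $N$, the order of $R$ is as follows.*

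| Specification | $J=1$ | $J=2$ | $J=3$ | $J\ge4$ |
|---|---|---|---|---|
| Saturated | $N/\log N$ | $\sqrt N$ | $\log N$ | $1$ |
| Additive | $\sqrt N$ | $\log N$ | $1$ | $1$ |

*(b) For arbitrary strata sizes, $R$ is bounded in the saturated specification if and only if $J\ge4$ and $\liminf b_4/N>0$. It is bounded in the additive specification if and only if $J\ge3$ and $\liminf b_3/N>0$.*

The comparisons described in Section 2 connect types into lattices of dimension $q$. In the saturated specification they preserve the total number of treated units, which is why $q=J-1$. With comparable strata, $N\Gamma$ has the order of the expected number of visits to the origin in the first $N$ steps of a random walk on $\mathbb Z^q$. This number is bounded exactly when $q\ge3$.

For the saturated specification with comparable strata, Proposition 1(a) gives the loss from using cell means. Under every mechanism, their squared rate exceeds the minimax one by a factor of order at least $\sqrt N$ for $J=2$, $N/\log N$ for $J=3$, and $N$ for $J\ge4$.

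**Remark 2 (Stratum intercepts).** In the saturated specification, Theorem 2 extends to means $\mu(d,s)+\alpha_{j(i),d}$, normalized by $\alpha_{1,d}=0$. Include the intercepts in the regression, and mix $p$ equally with the uniform distribution on the types $0,e_1,\dots,e_J$. These types estimate each intercept with variance $O(1/G)$, which is $O(V)$ because $\Lambda\ge1$. The intercepts cancel from the shock estimators of Lemma 2, and their estimates can be subtracted from the cell averages in the proof of Theorem 2. $\square$

### 4.2 Exact constant for exchangeable peers

For exchangeable peers under the additive specification, the design problem has an explicit asymptotic solution. Let

$$\nu_t=\frac{a_t}{\sqrt{(t+1)(N-t+1)}},\qquad t=0,\dots,N,$$

where $a_t=\log N$ if $\delta_1(t)\le2\sqrt N$, and $a_t=1$ otherwise. Apart from a vanishing share of the mass near the endpoints, these weights discretize the arcsine density.

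**Theorem 4 (Exact constant).** *Consider the Gaussian model under the additive specification, with $J=1$ and fixed $\rho\in(0,1]$. If $N\to\infty$ and $G/N\to\infty$, then*

$$\inf\ \sup_\mu\ \max_{a\in\mathcal A}\mathbb E\big[(\check\mu(a)-\mu(a))^2\big]=(1+o(1))\,\frac\pi2\,\frac{\sqrt{\rho N}}G,$$

*where the infimum is over all mechanisms and estimators $\check\mu$, and the supremum is over all additive $\mu$. GLS attains this value when at least $\lfloor G\nu_t/\sum_{t'}\nu_{t'}\rfloor$ groups receive each type $t$. The upper bound requires only Assumption 1 on the errors.*

## 5 Discussion

Under common shocks, the role of within-group independence in rate (1) depends on the treatment rule. With exchangeable peers and unrestricted means, almost a full factor of group size is lost from the squared rate, whatever the design or estimator. With four or more large strata, nothing is lost in order of magnitude, provided that comparisons across cells are used.

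These comparisons hold the treatment rule fixed. They are not a reason to add strata, since the number of parameters grows as $N^J$ when the strata are comparable. The results also assume a common group composition, a correctly specified treatment rule and a known bound on the shock variance. I have not studied sequential experiments, feasible standard errors, or groups whose composition varies.

## Appendix A: Technical Lemmas

Let $q\ge1$, $\rho\in(0,1]$ and $\kappa\in[1,\infty)^q$. Let $B$ be either $\mathbb Z^q$ or a box $\prod_j\{-r_j,\dots,r_j\}$. Write $\nabla_jf(y)=f(y+e_j)-f(y)$ and

$$\mathcal E(f,h)=\frac1\rho\sum_{y\in B}f(y)h(y)+\sum_j\kappa_j\sum_{y:\ y,\,y+e_j\in B}\nabla_jf(y)\nabla_jh(y).$$

The *Green function* is the unique $v\in\ell^2(B)$ such that $\mathcal E(v,f)=f(0)$ for all $f\in\ell^2(B)$. Thus $\mathcal E(v,v)=v(0)$. By uniqueness, $v$ is even in each coordinate. The first lemma collects standard facts about it.

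**Lemma 1 (Green function).**

*(a) If $B=\mathbb Z^q$, then $0\le v\le v(0)$, $\sum_yv(y)=\rho$ and $v(0)\ge\Gamma(\kappa)/\pi^2$.*

*(b) If $B$ is a box with $\kappa_j\le A(2r_j+1)^2$ for all $j$, then $v(0)\le2^q(1+2qA)\Gamma(\kappa)$.*

*(c) $\Gamma(\kappa)\ge\rho/\big((q+1)\prod_j\sqrt{\kappa_j}\big)$. If $\kappa\le\kappa'$ coordinatewise, then*

$$\Gamma(\kappa')\le\Gamma(\kappa)\le\Gamma(\kappa')\prod_j\sqrt{\kappa_j'/\kappa_j}.$$

*(d) If $B=\{-r,\dots,r\}$, then $v(0)=\coth(\gamma(r+\frac12))/(2\kappa\sinh\gamma)$, where $\gamma>0$ solves $2(\cosh\gamma-1)=1/(\rho\kappa)$.*

For the next lemma, condition on the assignments. Let $m_t$ be the number of groups of type $t$, and let $\bar u_t$ be their average shock.

**Lemma 2 (Recovering the shocks).** *Suppose Assumption 1 holds, and fix $t\in Q$ and $m>0$. Suppose that $m_{t'}\ge m$ for every type $t'$ such that $\delta_j(t)/2\le\delta_j(t')\le3\delta_j(t)/2$ for all $j$. Then there is a linear function $\hat u_t$ of the outcomes that has mean zero for every $\mu$ in the specification and satisfies*

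$$\mathbb E[(\hat u_t-\bar u_t)^2]\le Cw(t)\Gamma/m.$$

Finally, fix a mechanism and let $\bar m_t=\mathbb E[m_t]$, so that $\sum_t\bar m_t=G$. For $f:\mathcal A\to\mathbb R$, let $f^t\in\mathbb R^N$ list the values of $f$ at the cells of the members of a group of type $t$. In the Gaussian model, the Kullback–Leibler divergence of the law of the data under $\mu=\alpha f$ from its law under $\mu=0$ is $\alpha^2I(f)/2$, where

$$I(f)=\sum_t\bar m_tI_t(f),\qquad I_t(f)=(f^t)'\Omega^{-1}f^t=\min_{z\in\mathbb R}\Big\{\frac{z^2}\rho+\sum_i(f_i^t-z)^2\Big\}.\tag{3}$$

When $\rho=0$, the last expression is read as $\sum_i(f^t_i)^2$.

**Lemma 3 (Reduction to testing).** *Let $X\subseteq Q\setminus\{b\}$ have $H\ge16$ elements. For each $x\in X$, let $f_x$ be a mean function in the model with values in $[0,1]$. Suppose that $f_x(0,x)=1$, that $f_x(0,x')\le1/2$ for $x'\in X\setminus\{x\}$, and that $I(f_x)\le\bar I$. Set $\alpha=\min\{1,\sqrt{\log H/(2\bar I)}\}$. Then, for every estimator, some $\mu=\alpha f_x$ satisfies*

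$$\mathbb P\big[\max_s|\hat\theta_0(s)-\theta_0(s)|\ge\alpha/4\big]\ge1/2.$$

## Appendix B: Proofs of Main Results

**Proof of Theorem 1.** I apply Lemma 3 twice, each time with $H\ge c\sqrt N$. The first application has $\bar I=CG/(K\Gamma)$ and the second has $\bar I=CG/\Lambda$. Taking the larger of the two bounds proves the theorem.

*The term $K\Gamma$.* Assume $\rho>0$, since otherwise this term is zero. Let $v$ be the Green function on $\mathbb Z^q$ with $\kappa=(b_j)_{j\in\mathcal J}$. If $q=0$, let $v=\rho$ on a single point. Define $\psi$ on $\mathbb Z^J$ and the functions $f_x$ as follows.

- In the additive specification, let $\psi=v/v(0)$, $f_x(d,s)=\psi(s-x)$ and $h_j=e_j$.
- In the saturated specification, let $\psi(y)=v(y_2,\dots,y_J)/v(0)$ if $\sum_jy_j=0$, and $\psi(y)=0$ otherwise. Let $f_x(d,s)=\psi(s+de_1-x)$ and $h_j=e_j-e_1$.

In a group of type $t$, the function $f_x$ equals $\psi(t-x)$ for untreated units and $\psi(t-h_j-x)$ for treated units in stratum $j$. In the saturated case, $h_1=0$. Choosing $z=\psi(t-x)$ in (3) gives

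$$I_t(f_x)\le\frac{\psi(t-x)^2}\rho+\sum_{j\in\mathcal J}b_j\big(\psi(t-h_j-x)-\psi(t-x)\big)^2.$$

For every $t$, the right-hand side sums over $x\in\mathbb Z^J$ to $\mathcal E(v,v)/v(0)^2=1/v(0)$. By Lemma 1(a), $\sum_xI(f_x)\le\pi^2G/\Gamma$. Hence at least half of the $K-1$ points of $Q\setminus\{b\}$ satisfy

$$I(f_x)\le\frac{2\pi^2G}{(K-1)\Gamma}.$$

The set $W=\{y:\psi(y)>1/2\}$ is symmetric. By Lemma 1(a) and (c),

$$|W|\le2\rho/v(0)\le C\sqrt K.$$

Select the points just found one at a time, discarding $x+W$ whenever $x$ is selected. This yields at least $c\sqrt K\ge c\sqrt N$ points that meet the conditions of Lemma 3.

*The term $\Lambda$, additive specification.* Let $f_x(d,s)=\mathbb 1(s=x)$. Choosing $z=0$ in (3) gives $\sum_xI_t(f_x)\le N$. Hence at least $(K-1)/2$ points satisfy $I(f_x)\le2GN/(K-1)\le4G/\Lambda$.

*The term $\Lambda$, saturated specification.* Let $f_x$ be the indicator of the cell $(0,x)$, and write $n_x=N-|x|$. Then $I(f_x)\le\bar m_xn_x$ and $\sum_{x\ne b}1/n_x=\Lambda$. Let $\Lambda'$ be the part of this sum with $n_x\ge\sqrt{b_1}$.

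I claim that $\Lambda'\ge\Lambda/3$ for large $N$. Fix $x_2,\dots,x_J$. As $x_1$ varies, $n_x$ runs over the positive integers in an interval $[k,k+b_1]$ with $k\geq0$. If $k\ge\sqrt{b_1}$, no term is discarded. Otherwise, the discarded terms sum to at most $1+\frac12\log b_1$, and the retained terms sum to at least $\frac12\log b_1-\log2$. The claim follows because $b_1\ge N/J$.

Give each retained point the weight $1/n_x$. Since $\sum_x(\bar m_xn_x)/n_x\le G$, the retained points with $\bar m_xn_x\le2G/\Lambda'$ have total weight at least $\Lambda'/2$. Each weight is at most $b_1^{-1/2}$, and $\Lambda\ge(K-1)/N\ge1$. There are therefore at least $\sqrt{b_1}/6$ such points, and each satisfies $I(f_x)\le6G/\Lambda$. $\square$

**Proof of Proposition 1.** (a) The cell $(0,s)$ occurs only in groups of type $s$. The errors of the corresponding cell means are thus independent centered normal variables, with variances at least $\rho/m_s$. At least $(K-1)/2$ of them have $m_s\le2G/(K-1)$. The largest absolute value of $H$ independent standard normal variables exceeds $\sqrt{\log H}$ with probability tending to one as $H\to\infty$, which gives the result.

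(b) Consider the points $x$ with $x_1<b_1$, of which there are at least $K/2$. In case (i), let $f_x$ be the indicator of $(0,x)$. In case (ii), let $f_x$ equal $\mathbb 1(s+de_j=x)$ for stratum $j$. In both cases, $f_x$ affects only groups of type $x$, where it acts as a unit shift in one $\mathcal N(0,\rho)$ shock. The divergence under $\alpha f_x$ is therefore at most $\alpha^2\bar m_x/(2\rho)$. At least $K/4$ of the points have $\bar m_x\le4G/K$. The proof of Lemma 3 uses the model only through these divergences, so it applies with $\bar I=4G/(\rho K)$. $\square$

**Proof of Theorem 2.** *Step 1: the assignment probabilities.* Summing $\delta_j^{-1/2}$ over the $j$-th coordinate gives at most $4\sqrt{b_j}$. Hence $\sum_tw(t)\le4^JK$, and

$$p(t)\ge c\,w(t)/K\ge c/K.\tag{4}$$

Next, I show that

$$\sum_{a\in\mathcal A^*}\frac1{n(a)}\le C\Lambda.\tag{5}$$

In the saturated specification, the untreated cells contribute exactly $\Lambda$. For the treated cells, set $x_j=s_j+1$ if $s_j<b_j$, and $x_j=0$ otherwise. This is a bijection from $Q\setminus\{b\}$ to $Q\setminus\{0\}$, and $n(1,s)=\max_jx_j\ge|x|/J$. Thus (5) holds with $C=J+1$.

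In the additive specification, every selected cell with $s_1<b_1$, including both cells at $s^\circ$, has $n(a)\ge b_1/2$. There are at most $K/(b_1+1)$ other selected cells, and each contributes at most one. Since $b_1\ge N/J$, (5) follows.

*Step 2: a variance bound.* Consider any sample in which $m_t\ge Mp(t)$ for all $t$, where $M>0$. By (4), Lemma 2 applies at each $t$ with $m=cMw(t)/K$, so

$$\mathbb E[(\hat u_t-\bar u_t)^2]\le CK\Gamma/M.$$

For $a\in\mathcal A^*$, average the outcomes in cell $a$ over the groups of type $t(a)$, and subtract $\hat u_{t(a)}$. This estimator is linear and unbiased. Its error is $\bar u_{t(a)}-\hat u_{t(a)}$ plus an average of $m_{t(a)}n(a)$ idiosyncratic errors. By (5), $m_{t(a)}n(a)\ge cM/\Lambda$. Its variance is therefore at most

$$C(\Lambda+K\Gamma)/M.\tag{6}$$

In the additive specification, each remaining mean is obtained from a selected one by adding or subtracting $\mu(1,s^\circ)-\mu(0,s^\circ)$. So (6) holds for all cells, with a larger constant.

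The bound holds in particular when the covariance matrix is $\Omega$. By the Gauss–Markov theorem, GLS is well defined and satisfies (6) under $\Omega$. Every covariance matrix allowed by Assumption 1 is at most $\Omega$ in the positive semidefinite order, so GLS satisfies (6) under that assumption as well.

*Step 3: the median.* Let $F$ be the event that $m_t\ge Gp(t)/2$ for all $t$. By the Chernoff bound and (4), for $C_0$ large enough,

$$\mathbb P[F^c]\le K\exp\big(-G\min_tp(t)/8\big)\le\frac1{2N},\qquad G\min_tp(t)\ge2L.$$

On $F$, each fold contains at least $Gp(t)/(4L)$ groups of type $t$. Conditional on assignments in $F$, the fold estimates are thus independent and unbiased, with variances at most $\sigma^2=CLV$. Each has error larger than $2\sigma$ with probability at most $1/4$. By Hoeffding's inequality, their median has error larger than $2\sigma$ with probability at most $e^{-L/8}\le1/(4KN)$. A union bound over fewer than $2K$ cells, together with $L\le C\log N$, completes the proof. $\square$

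**Verification of Remark 1.** Under $p_2$, cell $a$ has probability at least $p_2(t(a))n(a)/N\ge1/((J+1)N\Lambda)$, by (5). Under any mechanism, cell $(0,s)$ has probability $\bar m_s(N-|s|)/(GN)$. Hence $G\ge\sum_{s\ne b}\bar m_s\ge GN\underline\pi\Lambda$. $\square$

**Proof of Theorem 3.** Condition on assignments in $F$. Let $\Sigma$ be the covariance matrix of $\hat\mu$ computed under $\Omega$. By (6), $\Sigma_{aa}\le CV$ for every $a$, which gives the first claim.

Fix $a$, write $\hat\mu(a)=\sum_{i,g}\lambda_{ig}Y_{ig}$, and let $\lambda_g=\sum_i\lambda_{ig}$. Multiplying the GLS weights of group $g$ by $\Omega$ gives

$$\lambda_{ig}+\rho\lambda_g=\Sigma_{A_{ig},a}.$$

By the Cauchy–Schwarz inequality, the right-hand side is at most $\zeta=\sqrt{CV\Sigma_{aa}}$ in absolute value. Summing over $i$ gives $(1+\rho N)|\lambda_g|\le N\zeta$. Hence $\rho|\lambda_g|\le\zeta$ and $|\lambda_{ig}|\le2\zeta$.

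The estimation error is a linear combination of the independent variables $u_g/\sqrt\rho$ and $\varepsilon_{ig}(A_{ig})$. The squares of its coefficients sum to $\Sigma_{aa}$, and each coefficient is at most $2\zeta/\sqrt\rho$ in absolute value. Its Lyapunov ratio is therefore at most

$$\frac{\xi\,(2\zeta/\sqrt\rho)\,\Sigma_{aa}}{(\underline\sigma^2\Sigma_{aa})^{3/2}}\le\frac{C\xi}{\underline\sigma^3}\sqrt{\frac V\rho}.$$

The Berry–Esseen theorem for independent summands gives the result. $\square$

**Proof of Corollary 1.** Constants in this proof may depend on $\rho$ and on the sequence of strata sizes. In the saturated specification, $\Lambda\asymp\log N$ if $J=1$. If $J\ge2$, the inequality $1/|x|\le2/\sqrt{(1+x_1)(1+x_2)}$ gives

$$\frac{K-1}N\le\Lambda\le\frac{8K}{\sqrt{b_1b_2}}.\tag{7}$$

(a) Except in the saturated case with $J=1$, we have $\Lambda\asymp K/N$. For $q\ge1$, polar coordinates give

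$$\Gamma\asymp\int_0^1\frac{r^{q-1}\,dr}{1+Nr^2}.$$

This has order $N^{-1/2}$ for $q=1$, $(\log N)/N$ for $q=2$, and $1/N$ for $q\ge3$. Together with $\Gamma=\rho$ for $q=0$, this gives the table.

(b) In both specifications, the stated condition says that three of the sizes $(b_j)_{j\in\mathcal J}$ have order $N$. If it holds, then $\Gamma=O(1/N)$, because $\|\omega\|^{-2}$ is integrable on $[0,1]^3$. Since $\Lambda\ge(K-1)/N$, $R$ is bounded.

Conversely, suppose that $R$ is bounded. In the saturated specification, part (a) rules out $J=1$. For $J\ge2$, the bound $\Gamma\ge\rho/(1+Jb_2)$ and (7) force $b_2\asymp b_1$. Thus $\Lambda\asymp K/N$ in both specifications, and

$$N\Gamma=\int_{[0,1]^q}\frac{d\omega}{(\rho N)^{-1}+\sum_{j\in\mathcal J}(b_j/N)\omega_j^2}$$

is bounded. If the condition failed, all but at most two of the ratios $b_j/N$, $j\in\mathcal J$, would tend to zero along a subsequence. Since $\|\omega\|^{-2}$ is not integrable near the origin in one or two dimensions, Fatou's lemma would give $N\Gamma\to\infty$ along it, a contradiction. $\square$

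**Proof of Theorem 4.** Write $\kappa(t)=t(N-t)/N$ and $\delta=\delta_1$. Constants may depend on $\rho$.

*Lower bound.* Fix $\eta\in(0,1/2)$. For integers $x\in[\eta N,(1-\eta)N]$, let

$$\gamma_x=(\rho\kappa(x))^{-1/2},\qquad f_x(d,s)=e^{-\gamma_x|s-x|}.$$

In (3), choose $z$ to be the average of the entries of $f_x^t$. The sum of squares then equals $\kappa(t)\big(e^{-\gamma_x|t-x|}-e^{-\gamma_x|t-1-x|}\big)^2$, so

$$I_t(f_x)\le\frac{e^{2\gamma_x}}\rho\left(1+\frac{\kappa(t)}{\kappa(x)}\right)e^{-2\gamma_x|t-x|}.$$

Multiply by $\gamma_x$ and sum over $x$. Since $\gamma_x\asymp N^{-1/2}$, the terms with $|t-x|>N^{3/4}$ contribute $o(1)$. In the remaining terms, $\kappa(t)/\kappa(x)\to1$ uniformly. Moreover, $\sum_{k\in\mathbb Z}\gamma e^{-2\gamma|k|}\to1$ as $\gamma\to0$. Therefore, uniformly in $t$,

$$\sum_x\gamma_xI_t(f_x)\le\frac{2+o(1)}\rho.$$

Also,

$$\sum_x\gamma_x=(1+o(1))\sqrt{N/\rho}\;\pi_\eta,\qquad\pi_\eta=\int_\eta^{1-\eta}\frac{dy}{\sqrt{y(1-y)}}.$$

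For every mechanism, some $x$ thus satisfies $I(f_x)\le(2+o(1))G/(\pi_\eta\sqrt{\rho N})$.

In the submodel $\mu=\alpha f_x$, $\alpha\in\mathbb R$, we have $\mu(0,x)=\alpha$, and the Fisher information is $I(f_x)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of the sum of the model and prior informations. Letting the prior information tend to zero shows that the worst-case mean squared error is at least $1/I(f_x)$. Finally, let $\eta\to0$, so that $\pi_\eta\to\pi$.

*Upper bound.* The factors $a_t$ add $O(N^{-1/4}\log N)$ to $\sum_t\nu_t$, so this sum tends to $\pi$. Since $G/N\to\infty$, we have $m_t\ge(1-o(1))G\nu_t/\pi$ uniformly in $t$.

If $\delta(t)\le\sqrt N$, Lemma 2 applies with $m=cGw(t)(\log N)/N$. Since $\Gamma=O(N^{-1/2})$, it gives $\mathbb E[(\hat u_t-\bar u_t)^2]=o(\sqrt N/G)$.

If $\delta(t)>\sqrt N$, use the construction in the proof of Lemma 2 with $\kappa=\kappa(t)$ and $r=\lfloor\delta(t)^{3/4}\rfloor$. Every type involved has at least $(1-o(1))m$ groups, where $m=G/(\pi\sqrt{N\kappa(t)})$. The idiosyncratic errors of distinct edges are independent when $J=1$. Each has variance at most $(1+o(1))/(m\kappa(t))$, because $1/t+1/(N-t)=1/\kappa(t)$. By (9) below and Lemma 1(d), in which $\gamma\sim(\rho\kappa(t))^{-1/2}$ and $\gamma r\to\infty$,

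$$\mathbb E[(\hat u_t-\bar u_t)^2]\le(1+o(1))\frac{v(0)}m=(1+o(1))\frac{\sqrt{\rho/\kappa(t)}}{2m}=(1+o(1))\frac\pi2\frac{\sqrt{\rho N}}G,$$

uniformly over these $t$.

For each $s$, one of the two cells has $n(a)\ge N/2$. Estimate its mean as in Step 2 of the proof of Theorem 2. The additional idiosyncratic average has variance $O(1/G)$.

To estimate $\tau$, average $\bar Y_{t+1,1}-\bar Y_{t,0}$ over $N/4\le t\le3N/4$, using the notation of the proof of Lemma 2. Each term has mean $\tau$ and variance $O(N/G)$, and non-adjacent terms are independent. The average thus has variance $O(1/G)$. By Minkowski's inequality, every $\mu(a)$ has a linear unbiased estimator with the claimed variance bound. The Gauss–Markov argument in Step 2 transfers the bound to GLS. $\square$

## Appendix C: Proofs of Technical Lemmas

**Proof of Lemma 1.** (a) Let $\bar\kappa=2\sum_j\kappa_j$, and let $P$ be the transition kernel of the walk that takes each step $\pm e_j$ with probability $\kappa_j/\bar\kappa$. The defining equation is $(\rho^{-1}+\bar\kappa-\bar\kappa P)v=\mathbb 1_{\{0\}}$, so

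$$v(y)=\frac\rho{1+\rho\bar\kappa}\sum_{k\ge0}\left(\frac{\rho\bar\kappa}{1+\rho\bar\kappa}\right)^kP^k(0,y).$$

Hence $v\ge0$ and $\sum_yv(y)=\rho$. Fourier inversion gives

$$v(y)=\int_{[0,1]^q}\frac{\rho\prod_j\cos(\pi\omega_jy_j)}{1+4\rho\sum_j\kappa_j\sin^2(\pi\omega_j/2)}\,d\omega.$$

This shows that $v\le v(0)$. The inequality $4\sin^2(\pi\omega/2)\le\pi^2\omega^2$ gives the lower bound on $v(0)$.

(b) Let $\ell_j=2r_j+1$. The Laplacian of a path with $\ell$ vertices has eigenvalues $4\sin^2(\pi k/(2\ell))\ge4k^2/\ell^2$, for $0\le k<\ell$. Its orthonormal cosine eigenvectors have squared entries at most $2/\ell$. Taking tensor products,

$$v(0)\le\frac{2^q}{\prod_j\ell_j}\sum_k\frac\rho{1+4\rho\sum_j\kappa_jk_j^2/\ell_j^2}.$$

For $\omega\in\prod_j[k_j/\ell_j,(k_j+1)/\ell_j]$, the bound $\rho\le1$ gives

$$1+\rho\sum_j\kappa_j\omega_j^2\le(1+2qA)\Big(1+4\rho\sum_j\kappa_jk_j^2/\ell_j^2\Big).$$

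Integrating the reciprocals over these rectangles proves the claim.

(c) For the first bound, restrict the integral to $\omega_j\le\kappa_j^{-1/2}$. Monotonicity is immediate. For the last bound, substitute $\omega_j'=\omega_j\sqrt{\kappa_j/\kappa_j'}$ and enlarge the domain to $[0,1]^q$.

(d) The function $\cosh(\gamma(r+\frac12-|y|))$ solves the homogeneous equation at every $y\ne0$, including the endpoints. At $y=0$, the operator $\rho^{-1}+\kappa\Delta$, with $\Delta$ the path Laplacian, maps it to $2\kappa\sinh\gamma\,\sinh(\gamma(r+\frac12))$. Dividing the function by this number gives $v$. $\square$

**Proof of Lemma 2.** If $\rho=0$ or $q=0$, take $\hat u_t=0$. Otherwise, write $\delta_j=\delta_j(t)$. For a type $t'$, let $\bar Y_{t',0}$ be the average outcome of the untreated units in groups of that type. Let $\bar Y_{t',j}$ be the corresponding average for treated units in stratum $j$.

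*The box.* In the additive specification, let $k=0$, $\mathcal J_t=\{1,\dots,J\}$ and $h_j=e_j$. In the saturated specification, let $k$ be an index that maximizes $\delta_k$, and let $\mathcal J_t=\{1,\dots,J\}\setminus\{k\}$ and $h_j=e_j-e_k$. Set

$$r_j=\left\lfloor\frac{\delta_j-1}{2J}\right\rfloor,\qquad B=\prod_{j\in\mathcal J_t}\{-r_j,\dots,r_j\},\qquad t[y]=t+\sum_{j\in\mathcal J_t}y_jh_j.$$

For every $y\in B$ and every $l$, coordinate $l$ of $t[y]$ differs from $t_l$ by at most $(\delta_l-1)/2$. For $l=k$ in the saturated case, this uses the maximality of $\delta_k$. The points $t[y]$ are therefore distinct elements of $Q$, they satisfy $\delta_l/2\le\delta_l(t[y])\le3\delta_l/2$, and each has at least $m$ groups.

*The edges.* For an edge $(y,y+e_j)$ of $B$, write $t'=t[y]$ and $t''=t[y+e_j]$. Define

$$Z_{y,j}=\bar Y_{t'',j}-\bar Y_{t',k}.$$

In the saturated specification, $t''-e_j=t'-e_k$, so both averages belong to the same cell. In the additive specification, they belong to $(1,t')$ and $(0,t')$. Setting $\tau=0$ in the saturated case, we have

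$$Z_{y,j}=\tau+\bar u_{t''}-\bar u_{t'}+\eta_{y,j},\tag{8}$$

where $\eta_{y,j}$ is a difference of two averages of idiosyncratic errors.

The first average uses $t_j''=t_j'+1\ge\delta_j(t')\ge\delta_j/2$ units per group. In the saturated case, the second uses $t_k'=t_k''+1\ge\delta_k/2\ge\delta_j/2$ units per group. In the additive case, it uses $N-|t'|\ge b_j-t_j''+1\ge\delta_j/2$. Each of the two averages thus has variance at most $2/(m\delta_j)$. Distinct averages are independent, and each is used by at most $J$ edges.

*The estimator.* Let $v$ be the Green function on $B$ with $\kappa_j=\delta_j$, and set

$$\hat u_t=\sum_{(y,j)}\kappa_j\nabla_jv(y)\,Z_{y,j},$$

where the sum is over the edges of $B$. Since $v$ is even, its increments sum to zero along each line of the box. Any term in (8) that depends only on the direction $j$ therefore cancels, and in particular $\tau$ does.

Applying $\mathcal E(v,f)=f(0)$ to $f(y)=\bar u_{t[y]}$ gives

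$$\hat u_t-\bar u_t=-\frac1\rho\sum_yv(y)\bar u_{t[y]}+\sum_{(y,j)}\kappa_j\nabla_jv(y)\,\eta_{y,j}.\tag{9}$$

The two sums are independent and have mean zero. Apply the Cauchy–Schwarz inequality to the total coefficient of each idiosyncratic average. This gives

$$\mathbb E[(\hat u_t-\bar u_t)^2]\le\frac1{\rho m}\sum_yv(y)^2+\frac{4J}m\sum_{(y,j)}\delta_j(\nabla_jv(y))^2\le\frac{4J}m\,v(0).$$

Since $\delta_j\le2J(r_j+1)$, Lemma 1(b) applies with $A=2J$. Together with Lemma 1(c), it yields

$$v(0)\le C\,\Gamma((\delta_j)_{j\in\mathcal J_t})\le Cw(t)\,\Gamma((b_j)_{j\in\mathcal J_t})\le Cw(t)\,\Gamma.$$

For the last inequality, either $\mathcal J_t=\mathcal J$, or passing from $\mathcal J$ to $\mathcal J_t$ replaces $b_k$ by $b_1\ge b_k$. The function $\Gamma(\cdot)$ is symmetric and nonincreasing in its arguments. $\square$

**Proof of Lemma 3.** For distinct $x,x'\in X$, the function $f_x-f_{x'}$ is at least $1/2$ at $(0,x)$ and at most $-1/2$ at $(0,x')$. After its value at $(0,0)$ is subtracted, one of these two numbers still has absolute value at least $1/2$. The vectors $\theta_0$ under the functions $\alpha f_x$ are thus at least $\alpha/2$ apart in the maximum norm. An estimator with error below $\alpha/4$ therefore identifies $x$.

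Fano's inequality (see Tsybakov, 2009, Chapter 2) implies that if $H$ distributions each have divergence at most $D$ from a common distribution, every test among them has average error probability at least $1-(D+\log2)/\log H$. Here $D=\alpha^2\bar I/2\le(\log H)/4$ and $H\ge16$, so this probability is at least $1/2$. $\square$
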